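# Straight Line Complexity beyond Linear Programming: Semidefinite Programs and Monotone Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone affine variational inequality over a convex set in $R^n$ that has a $\vartheta$-self-concordant barrier $-\ln p$, where $p$ is a polynomial of degree $d$. Convex quadratic, second-order cone, semidefinite and hyperbolic programs are of this kind. The level sets of the gap function define a wide neighborhood $\mathcal N(\gamma)$ of the central path that does not depend on the barrier. Suppose that $T$ algebraic arcs of degree at most $D$ in this neighborhood reduce the gap bound by a factor $\varepsilon$. We give a single path-following method that is told nothing about these arcs. From a centered starting point it achieves the same reduction, up to a factor of three, with
$$T\cdot \mathrm{poly}(n,d,\vartheta,D)\cdot\log(1/\gamma)\cdot\log\log(1/\varepsilon)$$
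exact arithmetic operations and barrier evaluations. No nondegeneracy is assumed. Over a spectrahedron, a nondegenerate solution exists exactly when one segment suffices, and the cost is then governed by the margin of nondegeneracy alone. For every instance, the cost is at most $(d+1)^{O(n)}\vartheta^{O(1)}\log\log(1/\varepsilon)$, whatever the data.

**Key Words.** Variational inequalities, gap function, nondegenerate solutions, semidefinite programming, interior-point methods, straight line complexity.

## 1 Introduction

Goldman and Tucker [6] showed that a solvable linear program has a strictly complementary, or nondegenerate, solution. Convex quadratic and semidefinite programs need not have one. For a monotone affine variational inequality over a polyhedron, Ferris and Pang [5] identified what is at stake: a nondegenerate solution exists if and only if the gap function provides a Lipschitzian error bound. Nondegeneracy is thus a statement about how the level sets of the gap function shrink. It also matters for algorithms. Monteiro and Wright [12] showed that without it a large class of interior-point methods cannot converge superlinearly.

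Much is now known about the final part of the central path. Luo, Sturm and Zhang [9] obtained superlinear convergence for semidefinite programs with a nondegenerate solution. Stoer, Wechs and Mizuno [18] treated degenerate linear complementarity problems by using the square root of the barrier parameter $\mu$. Basu and Mohammad-Nezhad [3] showed that a semidefinite central path is analytic in some root of $\mu$, and such reparametrizations are used in [10] to construct superlinear methods. These results take effect once $\mu$ is below a threshold that depends on the data.

For linear programs there is also a theory of the whole path. Vavasis and Ye [19] divided the path into short curved parts and long straight parts. Monteiro and Tsuchiya [11] used this division to bound the number of predictor-corrector steps, with a doubly logarithmic dependence on the accuracy. The strongest result is due to Allamigeon, Dadush, Loho, Natura and Végh [2]. They define the *straight line complexity* of a linear program as the least number of segments needed to traverse a wide neighborhood of its central path. They then give a method that matches this number, up to a polynomial factor, on every instance.

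The analysis in [2] rests on a partition of the coordinates into those that stay constant and those that decrease like $\mu$. Degenerate quadratic programs have no such partition, and semidefinite programs have no distinguished coordinates. We know of no counterpart of the theorem of [2] for either class.

In this paper we prove one for all monotone affine variational inequalities over sets with a barrier of the form $-\ln p$, $p$ a polynomial, given a centered starting point. As in [5], we work with the gap function and without multipliers. Our method therefore competes with path-following methods that use other barriers or other representations of the feasible set. It also competes with methods that move along algebraic curves, as higher-order methods do. Two consequences follow.

(i) A semidefinite program of order $m$ with a nondegenerate solution of margin $\alpha$ is solved in $\mathrm{poly}(m)\log(2/\alpha)\log\log(1/\varepsilon)$ operations. Neither uniqueness nor any other condition number enters.

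(ii) Every instance, degenerate or not, is solved in a number of operations that is singly exponential in the dimension, doubly logarithmic in the accuracy, and independent of the data. Bounds of this form are known for elimination methods [16]; here one is attained by path following.

The result has limits. We count exact real operations, not bit operations, and we do not optimize the polynomial factor. For linear programs and straight lines, the bound in [2] is sharper and has no factor $\log\log(1/\varepsilon)$. We show that this factor is needed for semidefinite programs. Finally, the straight line complexity can be exponential [1], so no polynomial bound independent of the data is claimed.

Extrapolation in a fractional power of the parameter is the power series endgame of Morgan, Sommese and Wampler [13]. Degree bounds were applied to the central path in [4], and Proposition 5 below is a Bernstein-type inequality in the spirit of [17]. The new step is Lemma 1. It shows that a curve of low degree that is only loosely close to the central path forces the path itself to be almost polynomial, outside a few short intervals.

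## 2 Definitions and Review

Let $F(x)=q+Mx$, where $M\in R^{n\times n}$ is positive semidefinite and not necessarily symmetric. Let $C\subseteq R^n$ be a closed convex set that has nonempty interior and contains no line. The problem AVI $(q,M,C)$ asks for $x\in C$ with $F(x)^T(y-x)\ge0$ for all $y\in C$. For symmetric $M$ this is the minimization of a linear or convex quadratic function over $C$. The *gap function*
$$g(x)\equiv\sup_{y\in C}F(x)^T(x-y)$$
is convex and nonnegative on $C$, and its zeros in $C$ are the solutions. By monotonicity,
$$F(x)^T(y-x)\le F(y)^T(y-x)\le g(y)\qquad\text{for all }x,y\in C.\tag{1}$$

For $x,y\in C$ and $0<\beta<1$, we write $x\succeq_\beta y$ if $x\in\beta y+(1-\beta)C$. The relation persists when $\beta$ decreases, and $x\succeq_\beta y\succeq_{\beta'}z$ implies $x\succeq_{\beta\beta'}z$. For a polyhedron it says that each slack at $x$ is at least $\beta$ times the same slack at $y$.

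**Definition 1** *For $0<\gamma\le1/2$, the neighborhood $\mathcal N(\gamma)$ is the set of pairs $(x,t)\in C\times(0,\infty)$ such that $g(x)\le t$ and*
$$x\succeq_\gamma y\quad\text{for all }y\in C\text{ with }g(y)\le t.$$

This is a coordinate-free form of the neighborhood of the "max central path" in [2].

**Definition 2** *An arc of degree at most $D$ in $\mathcal N(\gamma)$ is a continuous map $y:I\to R^n$, on an interval $I\subseteq(0,\infty)$, such that the points $(y(t),t)$ belong to $\mathcal N(\gamma)$ and lie on one irreducible complex algebraic curve of degree at most $D$.*

Throughout, we assume that $C$ has a $\vartheta$-self-concordant barrier $\phi=-\ln p$, where $\vartheta\ge 1$ and $p$ is a polynomial of degree at most $d$. In particular, $p$ vanishes on the boundary of $C$. This holds for sets defined by linear, convex quadratic, second-order cone and semidefinite constraints with a strictly feasible point [15], and likewise for slices of hyperbolicity cones [7]. We put $\kappa\equiv6\vartheta$. The symbol $\log$ denotes the logarithm to base 2.

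The main example is a *spectrahedron* $C=\{x\mid A(x)\succeq0\}$ of order $m$. Here $A(x)=A_0+\sum x_iA_i$ is a symmetric $m\times m$ matrix, $A_1,\dots,A_n$ are linearly independent, and $A(x)\succ0$ for some $x$. We take $p=\det A$ and $d=\vartheta=m$. Then $x\succeq_\beta y$ means $A(x)\succeq\beta A(y)$. A matrix $S\succeq0$ is a *multiplier* for $x$ if $F_i(x)=\mathrm{tr}(A_iS)$ for all $i$.

Let $H(x)\equiv\nabla^2\phi(x)$ and $\|v\|_x\equiv(v^TH(x)v)^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. We use the following standard facts [14, Chapter 4], in which $x\in\operatorname{int}C$ and $r=\|y-x\|_x$. If $r<1$, then $y\in\operatorname{int}C$ and
$$(1-r)\|v\|_x\le\|v\|_y\le\frac{\|v\|_x}{1-r},\qquad \|\nabla\phi(y)-\nabla\phi(x)-H(x)(y-x)\|_x^*\le\frac{r^2}{1-r}.\tag{2}$$
For all $y\in\operatorname{int}C$,
$$(\nabla\phi(y)-\nabla\phi(x))^T(y-x)\ge\frac{r^2}{1+r}.\tag{3}$$
For all $y\in C$,
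$$\nabla\phi(x)^T(y-x)\le\vartheta,\qquad\|\nabla\phi(x)\|_x^*\le\sqrt\vartheta.\tag{4}$$

For $\mu>0$, define
$$G_\mu(x)\equiv F(x)/\mu+\nabla\phi(x),\qquad x^+\equiv x-(M/\mu+H(x))^{-1}G_\mu(x),\qquad\lambda(x,\mu)\equiv\|x^+-x\|_x .$$
The passage from $x$ to $x^+$ is a *Newton step*. The pair $(x,\mu)$ is *centered* if $x\in\operatorname{int}C$ and $\lambda(x,\mu)\le1/10$. We assume that a centered pair with parameter $\mu_0$ is given.

An *operation* is an exact arithmetic operation, a comparison, or a barrier evaluation. A barrier evaluation decides whether $x\in\operatorname{int}C$ and, if so, returns $\nabla\phi(x)$ and $H(x)$. For a spectrahedron it takes $\mathrm{poly}(m)$ arithmetic operations.

Lastly, we need Bézout's inequality [8] in two forms.

(B1) A polynomial of degree $e$ either vanishes on an irreducible curve $Z$ of degree $D$ or has at most $De$ zeros on it. Consequently, let $t$ be a coordinate, and let $f$ be a quotient of polynomials of degree at most $e$ whose denominator is not identically zero on $Z$. Then $t$ and $f$ satisfy on $Z$ a nontrivial polynomial equation of degree at most $D(e+1)$.

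(B2) Each irreducible component of the common zero set of nonconstant polynomials has degree at most the product of their degrees.

## 3 Preliminary Results

The first proposition relates $\succeq_\beta$ to the local norms.

**Proposition 1** *Let $x\in\operatorname{int}C$ and $y\in C$.*

*(a) $\|y-x\|_x\le4\vartheta-\nabla\phi(x)^T(y-x)$.*

*(b) If $r>0$ and $\|y-x\|_x\le r$, then $x\succeq_{1/(1+r)}y$.*

*(c) If $x\succeq_\beta y$, then $\|y-x\|_x\le\kappa/\beta$. If in addition $y\in\operatorname{int}C$, then $\|v\|_x\le(\kappa/\beta)\|v\|_y$ for all $v$, and $p(x)\ge\beta^\vartheta p(y)$.*

**Proof** Let $z=(x+y)/2$ and $r=\|y-x\|_x$. By (4), $\nabla\phi(z)^T(y-x)\le2\vartheta$. By (3), $(\nabla\phi(z)-\nabla\phi(x))^T(y-x)\ge r^2/(2+r)\ge r-2$. This gives (a). Part (b) holds because $x-(y-x)/r\in C$.

By (a), $x\pm v\in C$ implies $\|v\|_x\le\kappa$. Now let $x=\beta y+(1-\beta)c$ with $c\in C$. Then $x\pm\beta(y-x)\in C$, and $x\pm\beta v\in C$ whenever $\|v\|_y\le1$. This proves the two norm bounds. By (4), the derivative of $s\mapsto\phi(y+s(c-y))$ is at most $\vartheta/(1-s)$. Integration over $[0,1-\beta]$ gives the bound on $p(x)$. □

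Next we record the usual properties of Newton's method. No bound on $M$ is needed. The zero of $G_\mu$ is denoted by $x(\mu)$, and $\|\cdot\|_\mu$ stands for $\|\cdot\|_{x(\mu)}$. The points $x(\mu)$ form the *central path*.

**Proposition 2** *(a) $\lambda(x,\mu)\le\|G_\mu(x)\|_x^*$. If $(x,\mu)$ is centered, then $\|G_\mu(x^+)\|_{x^+}^*\le2\lambda(x,\mu)^2$.*

*(b) From a centered pair with parameter $\mu$, one with any parameter $\mu'>0$ is reached in $O(1+\sqrt\vartheta\,|\log(\mu/\mu')|)$ Newton steps.*

*(c) The point $x(\mu)$ exists and is unique for all $\mu>0$. If $(x,\mu)$ is centered, then $\|x-x(\mu)\|_\mu\le3\lambda(x,\mu)$. If $\|x-x(\mu)\|_\mu\le1/20$, then $\lambda(x,\mu)\le2\|x-x(\mu)\|_\mu$.*

**Proof** Monotonicity gives $\|(M/\mu+H(x))^{-1}s\|_x\le\|s\|_x^*$ for all $s$. Moreover, $G_\mu(x^+)=\nabla\phi(x^+)-\nabla\phi(x)-H(x)(x^+-x)$. So (a) follows from (2).

We have $G_{\mu'}=(\mu/\mu')G_\mu-(\mu/\mu'-1)\nabla\phi$. By (a) and (4), $(x^+,\mu')$ is centered whenever $(x,\mu)$ is centered and $|\mu/\mu'-1|\le1/(20\sqrt\vartheta)$. This proves (b).

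Starting from a centered pair, each Newton step divides $\lambda$ by at least 5. By (2) and induction on the number of steps, all later iterates lie within $2\lambda(x,\mu)$ of $x$ in the norm $\|\cdot\|_x$. The iterates therefore converge to a zero of $G_\mu$, which is unique by (3). A change of norm by (2) gives the first estimate in (c).

For the second, let $r=\|x-x(\mu)\|_x$. By (2), $G_\mu(x)$ differs from $(M/\mu+H(x))(x-x(\mu))$ by at most $r^2/(1-r)$ in the dual norm. Hence $\lambda(x,\mu)\le r/(1-r)$, and (2) completes the proof. □

We now show that $\mathcal N(\gamma)$ contains the central path and its customary neighborhoods.

**Proposition 3** *(a) $(x(\mu),\vartheta\mu)\in\mathcal N(1/\kappa)$.*

*(b) For all $\mu,\mu'>0$, we have $x(\mu)\succeq_\beta x(\mu')$ with $\beta=\min(1,\mu/\mu')/(2\kappa)$. Hence*
$$\|v\|_\mu\le2\kappa^2\max(1,\mu'/\mu)\,\|v\|_{\mu'}.\tag{5}$$

*(c) If $\|G_\mu(x)\|_x^*\le1/2$, then $(x,3\vartheta\mu)\in\mathcal N(1/(15\vartheta))$.*

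*(d) Let $C$ be a spectrahedron, $S$ a multiplier for $x\in\operatorname{int}C$, and $t=\mathrm{tr}(A(x)S)>0$. If $S\succeq(\beta t/m)A(x)^{-1}$ with $0<\beta\le1$, then $(x,t)\in\mathcal N(\beta/(2m))$.*

**Proof** (a) By (4), $g(x(\mu))\le\vartheta\mu$. If $g(y)\le\vartheta\mu$, then (1) and Proposition 1(a) give $\|y-x(\mu)\|_\mu\le5\vartheta$. Now apply Proposition 1(b).

(b) For $\mu'\le\mu$ this follows from (a). Otherwise, let $b=\mu/(2\mu')$ and $z=bx(\mu')+(1-b)x(\mu/2)$. Since $g$ is convex, $g(z)\le\vartheta\mu$. Thus $x(\mu)\succeq_{1/\kappa}z\succeq_bx(\mu')$.

(c) For $y\in C$, let $a=-\nabla\phi(x)^T(y-x)\ge-\vartheta$ and $r=\|y-x\|_x\le4\vartheta+a$. Then
$$F(x)^T(y-x)/\mu\ge a-r/2\ge\max(-3\vartheta,\ r/2-4\vartheta).$$
So $g(x)\le3\vartheta\mu$. By (1), $g(y)\le3\vartheta\mu$ implies $r\le14\vartheta$.

(d) We have $F(x)^T(y-x)=\mathrm{tr}(A(y)S)-t$, so $g(x)\le t$. If $g(y)\le t$, then (1) gives $\mathrm{tr}(A(x)^{-1}A(y))\le2m/\beta$. □

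**Remark.** Parts (a) and (c) hold for every self-concordant barrier on $C$, with its own parameter. Part (d) concerns the usual wide primal-dual neighborhood. A primal-dual step of order $k$ inside it makes $(x,t)$ a polynomial of degree at most $2k$ in the step length. Such a step yields at most $2k$ arcs of degree at most $2k$.

Extended formulations are covered as well. If $C=\Pi\tilde C$ for a linear map $\Pi$, the lifted problem with mapping $\Pi^TF(\Pi\,\cdot)$ has gap function $g(\Pi\,\cdot)$. Its arcs project to arcs in $\mathcal N(\gamma)$ with the same $\gamma$ and no larger degree.

The next result connects arcs with nondegeneracy. Let $C$ be a spectrahedron, scaled by a congruence so that $A(x(\mu_0))=I$. A solution $x^*$ is *nondegenerate* if it has a multiplier $S$ with $A(x^*)S=0$ and $A(x^*)+S\succ0$. This is the condition $-F(x^*)\in\operatorname{ri}N_C(x^*)$ of [5], because linear maps commute with taking relative interiors. The *margin* of the pair $(x^*,S)$ is the largest $\alpha\le1$ with $A(x^*)+S/\mu_0\succeq\alpha I$.

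**Proposition 4** *Over a spectrahedron, a nondegenerate solution exists if and only if some $\mathcal N(\gamma)$ contains an arc of degree one with a domain of the form $(0,t_1]$. For a solution of margin $\alpha$, one can take $\gamma=\alpha/(4m)$ and $t_1=m\mu_0$.*

**Proof** Let $(x^*,S)$ have margin $\alpha$. For $0<\tau\le1$, put $x=x^*+\tau(x(\mu_0)-x^*)$ and $t=\tau m\mu_0$. By convexity, $g(x)\le t$. Let $y\in C$ satisfy $g(y)\le t$, and put $Y=A(y)$. Applying (1) at $x(\mu_0)$ and at $x^*$ gives $\mathrm{tr}\,Y\le2m$ and $\mathrm{tr}(YS)\le t$. Let $P$ be the orthogonal projector onto the range of $A(x^*)$, and let $Q=I-P$. Then
$$Y\preceq2PYP+2QYQ\preceq4mP+\frac{2m\tau}{\alpha}Q\preceq\frac{4m}\alpha A(x).$$
Hence $(x,t)\in\mathcal N(\alpha/(4m))$.

Conversely, let $y(t)=x^*+tv$ be such an arc, and let $Q$ be the projector onto the kernel of $A(x^*)$. The matrix $S(\mu)=\mu A(x(\mu))^{-1}$ is a multiplier for $x(\mu)$. For $\mu\le\mu_0$, the points $x(\mu)$ are bounded by Propositions 3(a) and 1(c), and $\mathrm{tr}\,S(\mu)\le2m\mu_0$ by (1). For small $\mu$ and a constant $c>0$,
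$$\gamma A(x(\mu))\preceq A(y(m\mu))\preceq A(x^*)+c\mu I,\qquad A(y(m\mu))\preceq\kappa A(x(\mu)).$$
So a limit point $(\bar x,\bar S)$ of $(x(\mu),S(\mu))$ satisfies $\bar S\succeq(\gamma/c)Q$ and $A(\bar x)\succeq A(x^*)/\kappa$. Also $A(\bar x)\bar S=0$. Thus $\bar x$ is a nondegenerate solution. □

Curved arcs are therefore essential for degenerate problems. For example, let $F(x)=x$ and $C=[0,\infty)$. Then $\mathcal N(\gamma)$ is given by $\gamma\sqrt t\le x\le\sqrt t$. No finite number of segments reaches $t=0$, but one parabola does.

Our last preliminary result says that an algebraic function of limited growth is nearly a polynomial on any long annulus without singularities.

**Proposition 5** *Let $f$ be holomorphic near the annulus $a\le|\sigma|\le b$ and real on $[a,b]$. Suppose that $\sigma$ and $f$ satisfy a nontrivial polynomial equation of degree at most $N$. Let $\rho\ge0$ be an integer and $\sigma_0\in[a,b]$, and suppose that*
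$$|f(\sigma)|\le\max(1,\sigma/\sigma_0)^\rho\qquad\text{for }\sigma\in[a,b].$$
*Then there is a real polynomial $P$ of degree at most $\rho$ such that*
$$|f(\sigma)-P(\sigma)|\le2^{\rho+2}\Lambda\Big(\frac\sigma b+\frac a\sigma\Big)\qquad\text{for }4a\le\sigma\le\min(\sigma_0,b/4),$$
*where $\Lambda$ depends only on $N$ and $\log\Lambda=O(N^4)$.*

**Proof** We may assume that $\sigma_0\ge4a$ and $b\ge16a$. We first claim that every interval $[s,2s]\subseteq[a,b]$ contains an $r$ with
$$\max_{|\sigma|=r}|f(\sigma)|\le\Lambda|f(r)|.\tag{6}$$

Write the equation as $\sum_{j=0}^Na_j(\sigma)f^j=0$. The nonzero polynomials $a_j$ have at most $2N^2$ zeros in all. Choose $r\in[s,2s]$ at distance at least $s/(8N^2)$ from the moduli of these zeros. On the circle $|\sigma|=r$, the distance to each zero varies by a factor of at most $33N^2$. Hence each nonzero $|a_j|$ varies by a factor of at most $\Lambda_0=(33N^2)^N$.

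At a point of the circle where $f\ne0$, the two largest terms of the equation are within a factor $N$ of each other. So $\log|f|$ is within $\log(N\Lambda_0^2)$ of one of the numbers
$$\frac{\log|a_j(r)/a_i(r)|}{i-j},\qquad i>j,\quad a_i,a_j\not\equiv0,$$
of which there are at most $N^2$. The circle is connected. Therefore either $f$ vanishes on all of it, or $\log|f|$ varies on it by at most $2N^2\log(N\Lambda_0^2)$. This proves (6).

Let $\sum c_j\sigma^j$ be the Laurent series of $f$, whose coefficients are real, and let $P=\sum_{j=0}^\rho c_j\sigma^j$. Apply (6) and Cauchy's estimates on a circle with radius in $[a,2a]$ and on one with radius in $[b/2,b]$. This gives
$$|c_j|\sigma^j\le\Lambda(2a/\sigma)^{-j}\quad(j<0),\qquad|c_j|\sigma^j\le\Lambda(b/\sigma_0)^\rho(2\sigma/b)^j\quad(j>\rho).$$
Summing the two geometric series yields the result. □

## 4 The Main Result

We first describe the method. Let $0<\varepsilon\le1/4$ and $\ell\equiv\lceil\log\log(1/\varepsilon)\rceil$. For an integer $\rho\ge1$, put
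$$s_j\equiv1-\frac j{2\rho}\quad(j=0,\dots,\rho),\qquad w\equiv2\lceil\log(1000\,\kappa^4\,44^\rho)\rceil .$$
The following procedure starts from a centered pair with parameter $\mu$ and extrapolates the central path in the variable $\mu^{1/\rho}$.

**Procedure E$(\rho)$.**

1. Set $h=1$. Using Proposition 2, compute $x_0,\dots,x_\rho$ such that
$$\lambda(x_j,\mu s_j^\rho)\le2^{-wh}\qquad(j=0,\dots,\rho).\tag{7}$$
2. Perform the following *trial* $30w\ell$ times.
   - Let $Q$ be the polynomial map of degree at most $\rho$ with $Q(s_j)=x_j$ for all $j$, and let $\mu'=2^{-\rho h}\mu$.
   - Test whether all pairs $(Q(2^{-h}s_j),\mu's_j^\rho)$ are centered. If they are, apply two Newton steps to each, obtaining points $x_j'$.
   - The trial *succeeds* if the test is passed and $\lambda(x_j',\mu's_j^\rho)\le2^{-2wh}$ for all $j$. In that case replace $(x_j,\mu,h)$ by $(x_j',\mu',2h)$. Otherwise replace $h$ by $\max(1,h/2)$.
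3. Return the centered pair $(x_0,\mu)$.

Condition (7) is preserved by every trial.

**Algorithm A$(R)$** repeats the following *cycle*: halve $\mu$ by Proposition 2(b), and then call E$(1),\dots,$ E$(R)$ in turn. As soon as $\mu\le\varepsilon\mu_0$, even within a call, it takes one Newton step from the current centered pair and stops. By Propositions 2(a) and 3(c), its output satisfies $g(x)\le3\varepsilon\vartheta\mu_0$. The numbers $2^{-h}$ and $2^{-wh}$ are obtained by repeated squaring and stored. Thus a cycle takes $\mathrm{poly}(n,\vartheta,R)\,\ell$ operations.

**Algorithm A** runs A$(2)$, A$(4)$, A$(8),\dots$ side by side, giving one operation in every $R$ to A$(R)$. It stops when one of them does.

**Theorem 1** *Let $M$ be positive semidefinite, let $C$ have a $\vartheta$-self-concordant barrier $-\ln p$ with $\deg p\le d$, and let a centered pair with parameter $\mu_0$ be given. Suppose that $[\varepsilon\vartheta\mu_0,\vartheta\mu_0]$ is covered by the domains of $T$ arcs of degree at most $D$ in $\mathcal N(\gamma)$. Then Algorithm A finds $x\in\operatorname{int}C$ with $g(x)\le3\varepsilon\vartheta\mu_0$ in at most*
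$$T\,(2nd\vartheta D)^{c}\,\log(1/\gamma)\,\ell$$
*operations, where $c$ is an absolute constant.*

The algorithm does not depend on $\gamma$, $D$ or $T$, so the bound holds for the best choice of all three.

We divide the proof into three lemmas. In what follows, "poly" denotes a quantity bounded by an absolute power of $2nd\vartheta D$. A number is *moderate* if its absolute value is at most $\gamma^{-\mathrm{poly}}$. The *length* of a set of parameters is measured on the scale $\log\mu$. The arcs and the algorithm are linked by the following property of the central path.

**Definition 3** *The interval $[a^\rho,b^\rho]$ is regular, with index $\rho$ and constant $K\ge1$, if for every $\sigma_0\in[a,b]$ there is a polynomial map $P$ of degree at most $\rho$ such that*
$$\|x(\sigma^\rho)-P(\sigma)\|_{\sigma_0^\rho}\le K\Big(\frac\sigma b+\frac a\sigma\Big)^{1/2}\qquad\text{for }a\le\sigma\le\sigma_0.\tag{8}$$

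The central path may have exponentially large degree, so we cannot afford to apply Proposition 5 to it directly. Instead we use a given arc as a moving system of coordinates. In these coordinates the data of the problem are bounded algebraic functions of low degree. They are therefore almost constant, and so are the coordinates of the central point.

**Lemma 1** *Under the assumptions of Theorem 1, the interval $[\varepsilon\mu_0,\mu_0]$ contains $T\cdot\mathrm{poly}$ regular intervals, each with index at most $2D$ and a moderate constant, that cover it except for a set of length $T\cdot\mathrm{poly}\cdot\log(1/\gamma)$.*

**Proof** It suffices to treat one arc $y$ whose domain is not a single point. We parametrize it by $\mu=t/\vartheta$, restrict it to $[\varepsilon\mu_0,\mu_0]$, and let $Z$ be its curve. The letter $K$ denotes moderate constants that do not depend on the parameter.

*Step 1: cutting the domain.* Each coordinate of $y$ satisfies, together with $\mu$, an irreducible polynomial equation of degree at most $2D$. Call $\mu\in\mathbb C$ *special* if either of the following holds:

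- the leading coefficient or the discriminant of one of these equations vanishes at $\mu$;
- at some point $(y,\mu)\in Z$, one of $p(y)$, the leading principal minors of $p(y)^2H(y)$, and $\det\big(p(y)^2(\mu H(y)+M)\big)$ vanishes.

The functions in the second item are polynomials of degree poly, and they are nonzero along the arc. By (B1), there are poly special values.

Cut the domain at the moduli of the special values, and consider one of the resulting open intervals. The annulus that it spans contains no special value, so $y$ continues analytically along every path in this annulus. The continuation stays on $Z$, and so has at most $D$ branches by (B1). Thus $y$ is a single-valued holomorphic function of $\mu^{1/k}$ for some $k\le D$.

Put $\rho=2k$ and $\mu=\sigma^\rho$, and write $y(\sigma)$ for the point of the arc. After shortening the interval by length one at each end, we may assume that it is $[a^\rho,b^\rho]$ and that $y$ is holomorphic near $a\le|\sigma|\le b$. Here and below, an interval too short to be shortened is discarded. Let
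$$\delta(\sigma)\equiv\sigma/b+a/\sigma.$$

*Step 2: moving coordinates.* Factor $H(y(\sigma))=LEL^T$, with $L$ unit lower triangular and $E$ diagonal. The entries of $L$, $L^{-1}$ and $E$ are quotients of minors of $H$, with leading principal minors as denominators. Each $E_{ii}$ is a holomorphic function of $\sigma^2$ without zeros. Its winding number is therefore even, and it has a holomorphic square root that is positive on $[a,b]$. Let $B=L^{-T}E^{-1/2}$, so that $B^TH(y)B=I$. Define
$$M_\sigma=\frac{B^TMB}{\mu},\qquad J_\sigma=(I+M_\sigma)^{-1},\qquad u_\sigma=\frac{J_\sigma B^TF(y)}{\mu},\qquad\pi_\sigma(\xi)=\frac{p(y+B\xi)}{p(y)}.$$
By the *data* we mean the entries of $J_\sigma$ and $u_\sigma$ and the coefficients of the polynomial $\pi_\sigma$.

Observe that $J_\sigma=B^{-1}(H+M/\mu)^{-1}B^{-T}$. So each datum is a rational function of $(y,\mu)$ of degree poly, multiplied by at most $d+2$ factors $E_{ii}^{\pm1/2}$. It is holomorphic near the annulus, and its square is rational of degree poly. By (B1), it satisfies with $\sigma$ an equation of degree poly. The same is true of any affine function of $y$, and of any linear function of a single column of $B$.

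*Step 3: the data are almost constant.* For real $\sigma\in[a,b]$, let $x=x(\sigma^\rho)$ and $\xi(\sigma)=B^{-1}(x-y)$. Definition 1 and Proposition 3(a) give
$$y\succeq_\gamma x,\qquad x\succeq_{1/\kappa}y.\tag{9}$$
By Proposition 1(c), inequality (4) and the convexity of $\phi$,
$$\|\xi(\sigma)\|\le\kappa/\gamma,\qquad\|B^T\nabla\phi(x)\|\le\kappa^2\sqrt\vartheta,\qquad\pi_\sigma(s\xi(\sigma))\ge\kappa^{-\vartheta}\quad(0\le s\le1).\tag{10}$$
Let $v_\sigma=-\nabla\pi_\sigma/\pi_\sigma$ and
$$\Psi_\sigma(\xi)\equiv u_\sigma+(I-J_\sigma)\xi+J_\sigma v_\sigma(\xi).$$
When $y+B\xi\in\operatorname{int}C$, we have $v_\sigma(\xi)=B^T\nabla\phi(y+B\xi)$ and $\Psi_\sigma(\xi)=J_\sigma B^TG_\mu(y+B\xi)$. In particular, $\Psi_\sigma(\xi(\sigma))=0$.

All the data are moderate on $[a,b]$. First, $\|J_\sigma\|\le1$ because $M_\sigma$ is positive semidefinite. Next, $u_\sigma$ is moderate by (10) and $\Psi_\sigma(\xi(\sigma))=0$. Finally, $0<\pi_\sigma\le\exp\sqrt\vartheta$ on the open unit ball, by (4) and the convexity of $\phi$. Interpolation on a grid in that ball bounds the coefficients of $\pi_\sigma$ by $2^{\mathrm{poly}}$.

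Apply Proposition 5 to each datum, with exponent zero and $\sigma_0=b$. Each datum is then within $K\delta(\sigma)$ of a constant on $[4a,b/4]$. The function $\delta$ is smallest at $\sigma_*=\sqrt{ab}$. Hence each datum is also within $K\delta(\sigma)$ of its value at $\sigma_*$.

*Step 4: the coordinates of the central point are almost constant.* Let $\xi_*=\xi(\sigma_*)$ and
$$z(\sigma)\equiv y(\sigma)+B(\sigma)\xi_*.$$
By Step 3, the values and gradients of $\pi_\sigma$ and $\pi_{\sigma_*}$ differ by at most $K\delta(\sigma)$ on the segment $[0,\xi_*]$. In view of (10), there is a moderate $K_1\ge4$ such that $\pi_\sigma\ge\kappa^{-\vartheta}/2$ on this segment whenever $\sigma\in[K_1a,b/K_1]$. We consider only such $\sigma$ in this step.

Since $p$ vanishes on the boundary of $C$, it follows that $z(\sigma)\in\operatorname{int}C$. It also follows that $v_\sigma(\xi_*)$ is moderate, and that
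$$e\equiv\Psi_\sigma(\xi_*)=\Psi_\sigma(\xi_*)-\Psi_{\sigma_*}(\xi_*)$$
has norm at most $K\delta(\sigma)$.

Put $\Delta\xi=\xi_*-\xi(\sigma)$ and $\Delta v=v_\sigma(\xi_*)-v_\sigma(\xi(\sigma))$. Both are moderate. We have $e=(I-J_\sigma)\Delta\xi+J_\sigma\Delta v$, which is equivalent to
$$M_\sigma(\Delta\xi-e)=e-\Delta v .$$
As $M_\sigma$ is positive semidefinite, $(\Delta\xi-e)^T(e-\Delta v)\ge0$. Therefore
$$\Delta\xi^T\Delta v\le e^T(\Delta\xi+\Delta v)\le K\delta(\sigma).$$
By (3), the left side is at least $r^2/(1+r)$, where $r=\|z(\sigma)-x\|_x\le\kappa^2\|\Delta\xi\|$ is moderate. We conclude that
$$\|z(\sigma)-x(\sigma^\rho)\|_{\sigma^\rho}\le K\delta(\sigma)^{1/2}.\tag{11}$$

*Step 5: polynomial approximation.* Fix $\sigma_0\in[K_1a,b/K_1]$. For every $\sigma\in[a,b]$, Proposition 3(b) and (9) give $x(\sigma_0^\rho)\succeq_\beta y(\sigma)$ with $\beta=\min(1,\sigma_0/\sigma)^\rho/(2\kappa^2)$. By Proposition 1(c), the vector $y(\sigma)-x(\sigma_0^\rho)$ and each column of $B(\sigma)$ have norm at most
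$$2\kappa^3\max(1,\sigma/\sigma_0)^\rho$$
in $\|\cdot\|_{\sigma_0^\rho}$.

Apply Proposition 5 to the coordinates of these $n+1$ vectors in a basis that is orthonormal for this norm. Combine the resulting polynomials with the coefficients $\xi_*$. We obtain a polynomial map $P$ of degree at most $\rho$ with
$$\|z(\sigma)-P(\sigma)\|_{\sigma_0^\rho}\le K\delta(\sigma)\qquad\text{for }K_1a\le\sigma\le\sigma_0 .$$
Together with (11) and (5), this gives $\|x(\sigma^\rho)-P(\sigma)\|_{\sigma_0^\rho}\le K\delta(\sigma)^{1/2}$ on the same range.

Replacing $a$ and $b$ by $K_1a$ and $b/K_1$ only increases $\delta$. Hence $[(K_1a)^\rho,(b/K_1)^\rho]$ is regular. Each of the poly intervals of Step 1 has lost length $O(\rho\log K_1)$, and the lemma follows. □

We turn to the behavior of E$(\rho)$ on a regular interval $[a^\rho,b^\rho]\subseteq[\varepsilon\mu_0,\mu_0]$ with index $\rho$ and constant $K$. For the current parameter $\mu=\sigma_0^\rho$, let
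$$U\equiv\log\frac b{K^2\sigma_0},\qquad V\equiv\log\frac{\sigma_0}{K^2a},\qquad h_*\equiv\frac{\min(U,V)}{3w}.$$
The *core* of the interval is the set of $\mu$ for which $h_*\ge1$. A successful trial adds $h$ to $U$ and subtracts $h$ from $V$.

**Lemma 2** *A trial of* E$(\rho)$ *with $h\le h_*$ succeeds.*

**Proof** Let $\eta=2^{-wh}$, and let $P$ be as in (8). For $2^{-h-1}\le s\le1$, we have $\sigma_0s\in[a,\sigma_0]$ and
$$K^2\Big(\frac{\sigma_0s}b+\frac a{\sigma_0s}\Big)\le2^{-U}+2^{h+1-V}\le2^{h+2-3wh}\le\eta^2 .$$
Hence $\|x(\mu s^\rho)-P(\sigma_0s)\|_\mu\le\eta$ for these $s$. By (7), Proposition 2(c) and (5), we get $\|x_j-P(\sigma_0s_j)\|_\mu\le7\kappa^2\eta$.

On $[0,1]$, the absolute values of the Lagrange basis polynomials for the nodes $s_j$ have sum at most
$$\sum_{j=0}^\rho\frac{(2\rho)^\rho}{j!\,(\rho-j)!}=\frac{(4\rho)^\rho}{\rho!}\le11^\rho .$$
So $\|Q(s)-x(\mu s^\rho)\|_\mu\le8\kappa^211^\rho\eta$ for $2^{-h-1}\le s\le1$. By (5) and the choice of $w$,
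$$\|Q(s)-x(\mu s^\rho)\|_{\mu s^\rho}\le16\kappa^4\,22^\rho\,2^{\rho h}\,\eta\le\eta^{1/2}/60 .$$
By Proposition 2(c), each tested pair is centered and has $\lambda\le\eta^{1/2}/30$. By Proposition 2(a), two Newton steps reduce $\lambda$ below $\eta^2$. □

**Lemma 3** *If* E$(\rho)$ *is called with $\mu$ in the core, then it either stops the algorithm or returns with $\mu$ below the core.*

**Proof** Suppose that $\mu$ remains in the core through all $30w\ell$ trials. Then $1\le U,V\le2^\ell$ and $h_*\ge1$ throughout. By Lemma 2, a failed trial has $h>h_*\ge1$, and so it halves $h$. Hence there are no more failures than successes.

Call a trial *long* if $h\ge h_*/2$. The trials before the first long one succeed and double $h$, so there are at most $\ell$ of them. Every trial after a long one is long. Indeed, a failure leaves $h>h_*/2$, while a success doubles $h$ and raises $h_*$ by at most $h/(3w)$.

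A long success has $h\ge\min(U,V)/(6w)$. It therefore raises $\log(U/V)$ by at least $1/(6w)$. Since $|\log(U/V)|\le\ell$, there are at most $12w\ell$ long successes. The number of trials is thus at most $2(\ell+12w\ell)<30w\ell$, a contradiction. □

**Proof of Main Theorem** Let $R$ be the power of two with $2D\le R<4D$. Consider A$(R)$ and the regular intervals of Lemma 1. Passing from such an interval to its core removes length at most $2\rho(2\log K+3w)$. So the complement of the cores in $[\varepsilon\mu_0,\mu_0]$ consists of $T\cdot\mathrm{poly}$ intervals, of total length $T\cdot\mathrm{poly}\cdot\log(1/\gamma)$. Every cycle at least halves $\mu$. Hence $T\cdot\mathrm{poly}\cdot\log(1/\gamma)$ bounds the number of cycles that start outside the cores.

Suppose that a cycle starts in a core of index $\rho$. When E$(\rho)$ is called, $\mu$ is either below that core or still in it. By Lemma 3, in both cases the cycle stops the algorithm or ends below the core. Thus at most one cycle starts in each core.

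A cycle takes $\mathrm{poly}\cdot\ell$ operations, and Algorithm A takes $O(R)$ times as many operations as A$(R)$. The bound follows. □

In summary, a few arcs of low degree anywhere in $\mathcal N(\gamma)$ make the central path predictable from nearby points, and Algorithm A exploits this without finding the arcs. We close with the two applications announced in the introduction. The first adds a quantitative algorithmic consequence to the characterizations of nondegeneracy in [5].

**Corollary 1** *Let $M$ be positive semidefinite, let $C$ be a spectrahedron of order $m$, and let a centered pair with parameter $\mu_0$ be given. If there is a nondegenerate solution of margin $\alpha$, then Algorithm A finds $x\in C$ with $g(x)\le3\varepsilon m\mu_0$ in $(2m)^{O(1)}\log(2/\alpha)\,\ell$ arithmetic operations.*

**Proof** By Proposition 4, Theorem 1 applies with $T=D=1$ and $\gamma=\alpha/(4m)$. Also $n\le m(m+1)/2$. □

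**Remark.** The factor $\ell$ cannot be removed for methods that compute by field operations from a fixed set of rational constants. Let $F=1$ and $A(x)=\begin{pmatrix}2&x\\x&1\end{pmatrix}$. The solution $-\sqrt2$ is nondegenerate, and $g(x)=x+\sqrt2$. A number obtained in $k$ operations has denominator $v\le2^{2^{O(k)}}$. If it lies in $C$, then $2-x^2\ge1/v^2$, and so $g(x)\ge1/(3v^2)$. A gap of order $\varepsilon$ therefore requires $k=\Omega(\ell)$.

The second application assumes nothing about the solutions.

**Corollary 2** *Let $M$ be positive semidefinite, let $C$ have a $\vartheta$-self-concordant barrier $-\ln p$ with $\deg p\le d$, and let a centered pair with parameter $\mu_0$ be given. Then Algorithm A finds $x\in C$ with $g(x)\le3\varepsilon\vartheta\mu_0$ in $(d+1)^{O(n)}\vartheta^{O(1)}\ell$ operations. For a polyhedron with $m$ inequalities and its logarithmic barrier, $2^{O(m)}\ell$ operations suffice. All implied constants are absolute.*

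**Proof** The central path satisfies the $n$ equations $p(x)F(x)=\mu\nabla p(x)$, each of degree at most $d+1$ in $(x,\mu)$. Along the path, their Jacobian with respect to $x$ is $p(x)(M+\mu H(x))$, which is nonsingular. The path is connected, so it lies on a single one-dimensional irreducible component of their zero set. By (B2) and Proposition 3(a), it is an arc of degree at most $(d+1)^n$ in $\mathcal N(1/\kappa)$. Apply Theorem 1 with $T=1$.

For a polyhedron with slacks $a_1(x),\dots,a_m(x)$, use instead the equations $F(x)=\sum_js_j\nabla a_j$ and $s_ja_j(x)=\mu$. Their Jacobian with respect to $(x,s)$ is nonsingular along the path, with Schur complement $M+\mu H(x)$. Only $m$ of the equations are quadratic and the rest are linear. So the path, and its projection to $(x,\mu)$, have degree at most $2^m$. Since $n\le m$, the bound follows. □
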